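# PRECONDITIONED CONJUGATE GRADIENT ALGORITHMS WITH UNBOUNDED SCALING MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pytlak and Tarnawski proved that the preconditioned Polak–Ribière method of shortest residuals converges on nonconvex problems when the scaling matrices, their inverses and the step-sizes are uniformly bounded. We prove an estimate which needs none of these bounds. Let the spectrum of the $k$th preconditioner lie in $[l_k,u_k]$ and let the step-size be at most $M_k$, where $1/l_k$, $u_k$, $M_k$ are nondecreasing. Put $w_k=l_k^2/(u_kM_k)$. If the objective is bounded below and has a Lipschitz gradient, then $\sum w_k\|g_k\|^2<\infty$, so $\sum w_k=\infty$ implies $\liminf\|g_k\|=0$. This condition is also necessary for such a guarantee, and the resulting complexity bound has the exact order, provided that $u_0/l_0$ and $M_0/l_0$ exceed a constant. For bounded iterates, power-law bounds and functions satisfying the Łojasiewicz inequality, we find the exact range of exponents in which the whole sequence must converge. We apply the results to safeguarded limited memory BFGS scaling.

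**Key words:** *preconditioned conjugate gradient, method of shortest residuals, nonconvex optimization, worst-case complexity*

**Mathematics Subject Classification:** *90C26, 90C06, 65K05*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f\in C^1$ need not be convex, and with iterations $x_{k+1}=x_k+\alpha_kd_k$ which use only values of $f$ and gradients $g_k=\nabla f(x_k)$.

The method of shortest residuals takes

$$d_k=-\mathbf{Nr}\{g_k,-\beta_kd_{k-1}\},\tag{1.2}$$

where $\mathbf{Nr}\{a,b\}$ is the point of least Euclidean norm in the segment $[a,b]$. The choice $\beta_k=1$ is due to Lemaréchal [11] and Wolfe [18]. Pytlak [15] introduced the counterpart of the Polak–Ribière formula,

$$\beta_k=\frac{\|g_k\|^2}{|\langle g_k-g_{k-1},g_k\rangle|}.\tag{1.3}$$

Dai and Yuan [5] studied unpreconditioned forms of both versions. They proved convergence under the strong Wolfe conditions, and under the Wolfe conditions with bounded step-sizes. They also showed that unbounded step-sizes can cause failure. For the classical Polak–Ribière method, convergence has been obtained by truncating the coefficient [8] or by a special line search [9]. Complexity bounds for nonconvex problems are known for variants with restart tests, see e.g. [4].

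Pytlak and Tarnawski [16] apply (1.2)–(1.3) in the variables $D_kx$. Their main result, [16, Theorem 4], assumes a Lipschitz gradient and, with $B_k=D_k^TD_k$ and positive constants $d_l,d_u,M$,

$$d_lI\preceq B_k\preceq d_uI,\qquad \alpha_k\le M.\tag{1.4}$$

It concludes that $f(x_k)\to-\infty$ or $g_k\to0$. They verify the matrix bounds for limited memory BFGS scaling only when $f$ is strongly convex, and they point out that these bounds are not guaranteed otherwise. The limited memory BFGS method itself can fail on nonconvex functions [6].

Unbounded matrices are better understood in other settings. Trust-region methods converge under a divergent series condition on the norms of the model Hessians [14], [17], and sharp complexity bounds are known [10]. For the direction $-B_k^{-1}g_k$ with Wolfe steps, Zoutendijk's argument requires only that the reciprocals of the condition numbers have an infinite sum. We know of no corresponding result for (1.2)–(1.3). It turns out that the condition for $-B_k^{-1}g_k$ is not sufficient there.

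The purpose of this paper is to determine what can replace (1.4). Positive sequences $\{l_k\}$, $\{u_k\}$, $\{M_k\}$ will be called an *envelope* of a run if $1/l_k$, $u_k$, $M_k$ are nondecreasing and

$$l_kI\preceq B_k\preceq u_kI,\qquad\alpha_k\le M_k.\tag{1.5}$$

Every run has an envelope, given by the running extrema of its eigenvalues and step-sizes. We put

$$w_k=\frac{l_k^2}{u_kM_k},\qquad W_N=\sum_{k=0}^Nw_k.\tag{1.6}$$

For $f$ bounded below with a Lipschitz gradient we prove the following.

- Every run satisfies $\sum w_k\|g_k\|^2<\infty$, with an explicit bound (Theorem 4). Under (1.4) this strengthens $g_k\to0$ to square summability. In general it gives $\liminf\|g_k\|=0$ whenever $\sum w_k=\infty$.
- For bounded iterates and a power-law envelope with $2a+b+c<1$ (see (3.4)), the Łojasiewicz inequality gives rates for the function values. In an explicit range of exponents the whole sequence converges (Theorem 5).
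- If $u_0/l_0$ and $M_0/l_0$ exceed a constant, then the series condition, the order of the complexity bound, the rates and the range of exponents are all best possible (Theorem 7).

In Section 5 we add two safeguards to the limited memory algorithms of [16]. We prove that the iterates then converge when $f$ is real analytic and the initial level set is bounded.

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

## 2 General Algorithm

The matrices $D_k$ below are arbitrary and may depend on the history of the run.

**Algorithm.** Parameters: $0<\mu<\eta<1$, $\bar\alpha\in(0,\infty]$. Data: $x_0$.

1. Set $k=0$.

2. If $g_k=0$ then STOP. Otherwise choose a nonsingular matrix $D_k$ and set $\hat g_k=D_k^{-T}g_k$.

3. Either *restart*, that is, take $\hat d_k=-\hat g_k$, or compute
$$\hat d^c_{k-1}=D_kd_{k-1},\qquad \hat y_{k-1}=D_k^{-T}y_{k-1},\qquad \hat\beta_k=\frac{\|\hat g_k\|^2}{|\langle\hat y_{k-1},\hat g_k\rangle|},\tag{2.1}$$
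$$\hat d_k=-\mathbf{Nr}\{\hat g_k,-\hat\beta_k\hat d^c_{k-1}\}.\tag{2.2}$$
A restart is compulsory only if $k=0$, if $\hat\beta_k$ is undefined, or if (2.2) gives zero. Set $d_k=D_k^{-1}\hat d_k$.

4. Find $\alpha_k>0$ such that
$$f(x_k+\alpha_kd_k)-f_k\le-\mu\alpha_k\|\hat d_k\|^2\tag{2.3}$$
and, unless $\alpha_k\ge\bar\alpha$,
$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge-\eta\|\hat d_k\|^2.\tag{2.4}$$

5. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 2.

The method of [16, Theorem 4] is the case $D_0=I$, $\bar\alpha=\infty$, with no optional restarts. Optional restarts and a finite $\bar\alpha$ are needed only in Section 5. By a *run* we always mean an infinite run.

**Assumption 1.** *There exists $L>0$ such that $\|y_k\|\le L\|s_k\|$ for all $k$.*

This holds if $\nabla f$ is Lipschitz on a set containing the iterates, and it is the form in which Lipschitz continuity is used in [16].

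Fix a run and an envelope, and write

$$p_k=\|\hat d_k\|^2,\qquad\delta_k=\alpha_kp_k,\qquad t_k=\frac{\alpha_k}{M_k},\qquad\Lambda=\max\Big\{\frac L{1-\eta},\frac{l_0}{\bar\alpha}\Big\}.$$

The first lemma is standard, cf. the proof of [16, Lemma 2].

**Lemma 1.** *Under Assumption 1 we have $g_k^Td_k\le-p_k$ and*

$$\mu\delta_k\le f_k-f_{k+1},\qquad\|s_k\|^2\le\frac{\alpha_k\delta_k}{l_k},\qquad\alpha_k\ge\frac{l_k}\Lambda,\qquad\frac{w_k}\Lambda\le t_k\le1.\tag{2.5}$$

*Proof.* The least-norm point $z$ of a convex set satisfies $\langle z,v\rangle\ge\|z\|^2$ for every $v$ in the set. Hence $g_k^Td_k=\langle\hat g_k,\hat d_k\rangle\le-p_k$, with equality at a restart.

The first inequality in (2.5) is (2.3). The second follows from $l_k\|d_k\|^2\le p_k$. If (2.4) holds, then

$$(1-\eta)p_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2\le L\alpha_kp_k/l_k.$$

Otherwise $\alpha_k\ge\bar\alpha\ge l_0/\Lambda$. This proves the third inequality. The fourth follows because $w_k\le l_k/M_k$. □

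The next lemma bounds the gradient by the decrease achieved in two consecutive iterations.

**Lemma 2.** *Under Assumption 1, for every $k\ge1$,*

$$\frac{t_k}{t_{k-1}}\,w_k\|g_k\|^2\le4\Lambda^2\max\{\delta_{k-1},\delta_k\}.\tag{2.6}$$

*Proof.* Put $A_k=\Lambda\alpha_{k-1}/l_k$. By (2.5) and $l_k\le l_{k-1}$ we have $A_k\ge1$. Moreover,

$$\|\hat y_{k-1}\|\le A_k\sqrt{l_k}\,\|d_{k-1}\|\le A_k\min\{\|\hat d_{k-1}\|,\|\hat d^c_{k-1}\|\}.\tag{2.7}$$

If iteration $k$ is not a restart, the Cauchy–Schwarz inequality and (2.7) give

$$\hat\beta_k\|\hat d^c_{k-1}\|\ge\|\hat g_k\|/A_k.\tag{2.8}$$

We claim that

$$\|\hat g_k\|^2\le4A_k^2\max\{p_{k-1},p_k\}.\tag{2.9}$$

This is clear at a restart. It follows from (2.7) if $\|\hat g_k\|\le2\|\hat y_{k-1}\|$. In the remaining case, since $g_{k-1}^Td_{k-1}<0$,

$$\langle\hat g_k,\hat d^c_{k-1}\rangle=g_k^Td_{k-1}\le y_{k-1}^Td_{k-1}=\langle\hat y_{k-1},\hat d^c_{k-1}\rangle\le\tfrac12\|\hat g_k\|\|\hat d^c_{k-1}\|.$$

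Write $-\hat d_k=\lambda\hat g_k-(1-\lambda)\hat\beta_k\hat d^c_{k-1}$ with $\lambda\in[0,1]$. Set $X=\lambda\|\hat g_k\|$ and $Y=(1-\lambda)\hat\beta_k\|\hat d^c_{k-1}\|$. By (2.8) and $A_k\ge1$,

$$p_k\ge X^2+Y^2-XY\ge\tfrac14(X+Y)^2\ge\frac{\|\hat g_k\|^2}{4A_k^2}.$$

This proves (2.9).

Since $\|g_k\|^2\le u_k\|\hat g_k\|^2$, we obtain

$$w_k\|g_k\|^2\le4\Lambda^2\frac{\alpha_{k-1}^2}{M_k}\max\{p_{k-1},p_k\}=4\Lambda^2\max\Big\{\frac{\alpha_{k-1}}{M_k}\delta_{k-1},\ \frac{\alpha_{k-1}^2}{M_k^2}\frac{\delta_k}{t_k}\Big\}.$$

Now use $\alpha_{k-1}/M_k\le t_{k-1}\le1$ and $t_k\le1$. □

Bounding $t_k/t_{k-1}$ from below term by term would lose a factor of order $M_k/l_k$. We avoid this loss by summing the logarithms of these ratios by parts. The resulting error terms are small because a short step changes the gradient very little.

**Lemma 3.** *Under Assumption 1, for all $\Gamma>0$ and $0\le j<N$,*

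$$\sum_{k=j+1}^Nw_k\min\{\|g_k\|,\Gamma\}^2\le\frac{20\Lambda^2}\mu(f_j-f_{N+1})+2\Gamma^2w_j\Big(1+\log\frac\Lambda{w_j}\Big).\tag{2.10}$$

*Proof.* Put

$$\gamma_k=\min\{\|g_k\|,\Gamma\},\qquad G_k=w_k\gamma_k^2,\qquad\psi_k=\log(1/t_k),\qquad S=\sum_{k=j}^N\delta_k.$$

By (2.5), $0\le\psi_k\le\log(\Lambda/w_k)$. Since $t_k/t_{k-1}\ge1+\psi_{k-1}-\psi_k$, Lemma 2 gives

$$\begin{aligned}\sum_{k=j+1}^NG_k&\le8\Lambda^2S+\sum_{k=j+1}^NG_k(\psi_k-\psi_{k-1})\\&\le8\Lambda^2S+\sum_{k=j+1}^{N-1}(G_k-G_{k+1})\psi_k+G_N\psi_N.\end{aligned}\tag{2.11}$$

We split

$$G_k-G_{k+1}=w_k(\gamma_k^2-\gamma_{k+1}^2)+(w_k-w_{k+1})\gamma_{k+1}^2.$$

For the first part, note that

$$\gamma_k^2-\gamma_{k+1}^2\le2\gamma_k(\gamma_k-\gamma_{k+1})\le2\Lambda\gamma_k\|s_k\|,$$

and that $w_k\|s_k\|^2\le t_k\delta_k$ by (2.5). As $\sqrt t\log(1/t)\le1$ on $(0,1]$,

$$w_k(\gamma_k^2-\gamma_{k+1}^2)\psi_k\le2\Lambda\sqrt{G_k\delta_k}\,\sqrt{t_k}\,\psi_k\le\tfrac12G_k+2\Lambda^2\delta_k.$$

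The sequence $\{w_k\}$ is nonincreasing and bounded by $\Lambda$. The second parts, together with $G_N\psi_N$, therefore contribute at most

$$\Gamma^2\Big[\sum_{k=j+1}^{N-1}(w_k-w_{k+1})\log\frac\Lambda{w_k}+w_N\log\frac\Lambda{w_N}\Big]\le\Gamma^2\int_0^{w_j}\log\frac\Lambda w\,dw.$$

Substituting both estimates into (2.11), we get

$$\tfrac12\sum_{k=j+1}^NG_k\le10\Lambda^2S+\Gamma^2w_j\Big(1+\log\frac\Lambda{w_j}\Big).$$

Finally, $\mu S\le f_j-f_{N+1}$. □

## 3 Global Convergence

The values $f_k$ are strictly decreasing. We denote their limit by $f_\infty$.

**Theorem 4.** *Suppose that Assumption 1 holds and $f_\infty>-\infty$. Then, for every envelope of the run and every $\Gamma>0$,*

$$\sum_{k=0}^\infty w_k\min\{\|g_k\|,\Gamma\}^2\le\frac{20\Lambda^2}\mu(f_0-f_\infty)+3\Lambda\Gamma^2.\tag{3.1}$$

*In particular:*

*i) if $\sum w_k=\infty$, then $\liminf\|g_k\|=0$;*

*ii) if (1.4) holds, then $\sum\|g_k\|^2<\infty$;*

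*iii) if $f$ is bounded below and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, then*

$$\sum_{k=0}^\infty\frac{l_k^2}{u_kM_k}\|g_k\|^2\le\frac{26\Lambda^2}\mu(f_0-\inf f),\tag{3.2}$$

$$\min_{k\le N}\|g_k\|^2\le\min\Big\{2L,\frac{26\Lambda^2}{\mu W_N}\Big\}(f_0-\inf f).\tag{3.3}$$

*Proof.* Take $j=0$ in Lemma 3 and let $N\to\infty$. Since $w_0\le\Lambda$, we have $w_0(1+\log(\Lambda/w_0))\le\Lambda$, and the term with $k=0$ is at most $\Lambda\Gamma^2$. This gives (3.1), and i) follows.

Under (1.4) we may take a constant envelope. Then $\sum\min\{\|g_k\|,1\}^2<\infty$, which implies ii).

In case iii),

$$\inf f\le f(x_k-g_k/L)\le f_0-\|g_k\|^2/(2L).$$

Hence the truncation in (3.1) is inactive for $\Gamma^2=2L(f_0-\inf f)$. Together with $L\le\Lambda$ this gives (3.2) and (3.3). □

Part ii) contains [16, Theorem 4]. Part i) allows, for example, $u_k$ of order $k\log k$ when $l_k$ and $M_k$ are constant. It also allows $l_k$ of order $k^{-1/2}$ when $u_k$ and $M_k$ are constant.

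When $w_k\to0$, part i) asserts only a lower limit. To obtain convergence of the whole sequence we use the Łojasiewicz inequality, as is done for other descent methods in [1], [2], [7].

We say that $f$ has *exponent $\theta$ at $\bar x$* if, for some $c_0>0$,

$$\|\nabla f(x)\|\ge c_0|f(x)-f(\bar x)|^\theta\quad\text{for all }x\text{ near }\bar x.$$

A real analytic function, or a semialgebraic $C^1$ function, has an exponent $\theta<1$ at every point [3]. On a compact set one can choose a common $\theta\in[1/2,1)$.

We consider envelopes

$$l_k=l_0(k+1)^{-a},\qquad u_k=u_0(k+1)^b,\qquad M_k=M_0(k+1)^c,\tag{3.4}$$

where $a,b,c\ge0$ and $\nu:=2a+b+c<1$. For these, $w_k=w_0(k+1)^{-\nu}$.

**Theorem 5.** *Suppose that Assumption 1 holds, that $\{x_k\}$ is bounded, and that the run has an envelope (3.4) with $\nu<1$. Suppose also that $f$ has exponent $\theta\in[1/2,1)$ at every cluster point. Then*

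$$f_k-f_\infty=\begin{cases}O\big(\exp(-c_1k^{1-\nu})\big)\ \text{ for some }c_1>0,&\theta=1/2,\\[2pt] O(k^{-\rho}),\quad\rho=\dfrac{1-\nu}{2\theta-1},&\theta>1/2.\end{cases}\tag{3.5}$$

*If in addition*

$$(2\theta-1)(1+a+c)<1-2a-b-c,\tag{3.6}$$

*then $\sum\|s_k\|<\infty$ and $\{x_k\}$ converges to a stationary point.*

Under (1.4) we have $a=b=c=0$, and (3.6) holds for every $\theta<1$.

*Proof.* Put $\Delta_k=f_k-f_\infty>0$. The set of cluster points is compact and $f=f_\infty$ on it. A finite covering gives $c_0>0$ such that $\|g_k\|\ge c_0\Delta_k^\theta$ for all large $k$.

Let $j$ be large and $j<N\le2j$. For $j<k\le N$ we have $w_k\ge w_j/2$ and $\|g_k\|\ge\Gamma:=c_0\Delta_N^\theta$. Lemma 3 yields

$$\Delta_N^{2\theta}\,w_j\Big[\frac{N-j}2-2\Big(1+\log\frac\Lambda{w_j}\Big)\Big]\le\frac{20\Lambda^2}{\mu c_0^2}\,\Delta_j.\tag{3.7}$$

Case a). Let $\theta>1/2$. Taking $N=2j$ gives $\Delta_{2j}^{2\theta}\le C_1j^{\nu-1}\Delta_j$ for all large $j$. In terms of $E_j=j^\rho\Delta_j$ this reads $E_{2j}^{2\theta}\le C_2E_j$. Hence

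$$E_{2j}\le\max\{E_j,\ C_2^{1/(2\theta-1)}\}.$$

Thus $E_j$ is bounded along the powers of two, and (3.5) follows from the monotonicity of $\{\Delta_k\}$.

Case b). Let $\theta=1/2$. There is $C_3$ such that $1+\log(\Lambda/w_j)\le C_3(j+1)^\nu$ for all $j$. Take $N=j+\lceil T(j+1)^\nu\rceil$ with $T$ fixed, so that $N\le2j$ for large $j$. The factor multiplying $\Delta_N$ in (3.7) is at least $w_0(T/2-2C_3)$. For $T$ large enough we therefore have $\Delta_N\le\Delta_j/2$. By concavity,

$$(N+1)^{1-\nu}-(j+1)^{1-\nu}\le T+1.$$

Repeating this step gives (3.5).

Finally, (2.5) and the Cauchy–Schwarz inequality give

$$\sum_{k=j}^{2j-1}\|s_k\|\le\Big(\sum_{k=j}^{2j-1}\frac{M_k}{l_k}\Big)^{1/2}\Big(\frac{\Delta_j}\mu\Big)^{1/2}=O\big((j^{1+a+c}\Delta_j)^{1/2}\big).$$

For $\theta>1/2$, condition (3.6) means $\rho>1+a+c$. In both cases the right-hand side is then summable over $j=1,2,4,\dots$, so $\{x_k\}$ converges. The limit is stationary by Theorem 4 i). □

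## 4 Worst-Case Scaling Matrices

We now show that the conditions of Section 3 cannot be relaxed. As in the example of Dai and Yuan [5], we exploit the fact that (2.4) permits a step to overshoot. The idea of choosing each preconditioner so as to force a prescribed direction was used for linear systems by Knyazev and Lashuk [19].

For $\xi\in\mathbb R^2$ define

$$h(\xi)=\tfrac12\|\xi\|^2+\xi_1\xi_2\frac{\xi_1^2-\xi_2^2}{\xi_1^2+\xi_2^2},\qquad h(0)=0.$$

The second term is Peano's example of unequal mixed derivatives. In polar coordinates $h=r^2(\frac12+\frac14\sin4\varphi)$. Thus $h\in C^1$, $0\le h(\xi)\le\|\xi\|^2$ and $\|\nabla h(\xi)\|\ge\|\xi\|/2$. Away from the origin its Hessian in the polar frame is

$$\begin{pmatrix}1+\frac12\sin4\varphi&\cos4\varphi\\ \cos4\varphi&1-\frac72\sin4\varphi\end{pmatrix},$$

so $\nabla h$ is $6$-Lipschitz.

Let $e_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$. Then $e_{k+1}=-e_{k-1}$ and, for $r>0$,

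$$h(re_k)=r^2/2,\qquad\nabla h(re_k)=r(e_k+e_{k+1}).$$

For $q\ge2$ let $\phi$ be the even function with $\phi(0)=0$ and

$$\phi'(\tau)=\frac{\min\{\tau,1\}^{q-1}}{q-1},\qquad\tau\ge0.$$

Its derivative is nondecreasing and $1$-Lipschitz. All our examples use

$$f(\xi,\tau,\zeta)=h(\xi)+\phi(\tau),\qquad(\xi,\tau,\zeta)\in\mathbb R^2\times\mathbb R\times\mathbb R.\tag{4.1}$$

This function has minimum value $0$ and a $6$-Lipschitz gradient.

Put $\sigma=\min\{1/20,1-\mu\}$, and let $\sigma_k\in(0,\sigma]$ with $\sigma_0=\sigma$. Consider points $x_k=(r_ke_k,\tau_k,\zeta_k)$ with $r_0,\tau_0>0$ and $|\zeta_{k+1}-\zeta_k|\le r_k$. Write $\varepsilon_k=\phi'(\tau_k)$ and $v_k=\tau_k-\tau_{k+1}$. We require each step to be of one of two types:

$$\begin{aligned}\text{(I)}\quad&r_{k+1}=(1-\sigma_k)r_k,&&v_k=0;\\ \text{(II)}\quad&r_{k+1}=r_k\le\varepsilon_k,&&v_k=\sigma_kr_k^2/\varepsilon_k.\end{aligned}$$

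In both cases $0\le v_k\le\sigma_kr_k$ and $v_k\le\sigma\tau_k$. Hence $r_k$, $\tau_k$, $\varepsilon_k$ are positive and nonincreasing.

**Lemma 6.** *Let $\{x_k\}$ be as above. Let $\{\alpha_k\}$ be positive and nondecreasing, and suppose that $\omega_k=\sigma_k\alpha_k$ is nonincreasing. Then $\{x_k\}$ is a run of the Algorithm on (4.1) with step-sizes $\alpha_k$, with $\bar\alpha=\infty$ and with no restart after $k=0$, for matrices satisfying*

$$\frac{\omega_k}CI\preceq B_k\preceq C\omega_k\Big(2+\frac{\varepsilon_k^2}{r_k^2}\Big)I.\tag{4.2}$$

*The constant $C\ge1$ depends only on $\mu$.*

*Proof.* We have

$$g_k=(r_k(e_k+e_{k+1}),\varepsilon_k,0),\qquad s_k=(r_{k+1}e_{k+1}-r_ke_k,-v_k,\zeta_{k+1}-\zeta_k).$$

For both types of step,

$$g_k^Ts_k=-\sigma_kr_k^2,\qquad f_{k+1}-f_k\le-(1-\sigma_k/2)\sigma_kr_k^2\le\mu g_k^Ts_k.\tag{4.3}$$

For type (II) we used $\phi(\tau_{k+1})-\phi(\tau_k)\le-\varepsilon_kv_k+v_k^2/2$.

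Fix $k\ge1$ and abbreviate $r=r_k$, $g=g_k$, $s=s_k$, $s'=s_{k-1}$, $y=y_{k-1}$. Since $r\le r_{k-1}\le r/(1-\sigma)$, we have $r\le\|s\|\le2r$ and $\|s'\|\le2r$. Also $0\le\varepsilon_kv_{k-1}\le\sigma r_{k-1}^2\le r^2$. Therefore

$$A:=g^Ts'=r(r+r_{k-1})-\varepsilon_kv_{k-1}\in[r^2,3r^2],\tag{4.4}$$

$$g_{k-1}^Ts=-r_{k-1}(r+r_{k+1})-\varepsilon_{k-1}v_k\le-r^2.$$

With (4.3) and $\|y\|\le6\|s'\|$ these relations give

$$A\le y^Ts'\le2A,\qquad0\le y^Ts\le24r^2.$$

*Choice of $B_k$.* Put $\lambda=\omega_k/\alpha_{k-1}$, so that $0<\lambda\le\sigma_{k-1}\le\sigma$. For $t>0$ let

$$z=ts'-\frac{\alpha_{k-1}}{\alpha_k}s.$$

Then

$$tA\le g^Tz\le(3t+1)r^2,\qquad(t-24)r^2\le y^Tz\le2tA.$$

Hence $t\,y^Tz-(1-\lambda)g^Tz$ is negative at $t=1/4$ and positive at $t=28$. Fix $t\in(1/4,28)$ with

$$t\,y^Tz=(1-\lambda)g^Tz.\tag{4.5}$$

Since $\|z\|\le2(t+1)r$ and $g^Tz\ge tr^2$,

$$g^Tz\ge r^2/4,\qquad\|z\|\le58r,\qquad\|z\|/g^Tz\le10/r.\tag{4.6}$$

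Define

$$P=I-\frac{zg^T}{g^Tz},\qquad\chi=\frac{r^2-\sigma_k^2r^4/g^Tz}{\|Ps\|^2},\qquad B_k=\omega_k\Big(\chi P^TP+\frac{gg^T}{g^Tz}\Big).\tag{4.7}$$

This is a DFP update of a multiple of the identity. By (4.3) and (4.6), $\|Ps-s\|\le10\sigma r\le r/2$, and the numerator of $\chi$ lies in $[0.99r^2,r^2]$. Thus $1/7\le\chi\le4$. By construction,

$$B_kz=\omega_kg,\qquad s^TB_ks=\omega_kr^2.\tag{4.8}$$

For $k=0$ we use the same formula for the matrix with $z=-s_0$ and $\chi=1$, and with the factor $\alpha_0=\omega_0/\sigma$ in place of $\omega_0$. Then $B_0s_0=-\alpha_0g_0$.

*Proof of (4.2).* For every $k\ge0$ we have $g^Tz\ge\sigma r^2$, $\|z\|\le58r$ and $\|g\|\ge r$. Any vector $x$ equals $Px+z\,g^Tx/g^Tz$, so

$$\|x\|^2\le2\|Px\|^2+\frac{2\cdot58^2}\sigma\,\frac{(g^Tx)^2}{g^Tz}.$$

This gives the lower bound. The upper bound follows from

$$\|P\|\le\frac{59\|g\|}{\sigma r},\qquad\frac{\|g\|^2}{g^Tz}\le\frac{\|g\|^2}{\sigma r^2},\qquad\frac{\|g\|^2}{r^2}=2+\frac{\varepsilon_k^2}{r^2}.$$

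*Verification of Steps 3 and 4.* Set $D_k=B_k^{1/2}$, $d_k=s_k/\alpha_k$ and $\hat d_k=D_kd_k$. Then $\hat d_0=-\hat g_0$. For $k\ge1$, (4.5) and (4.8) give

$$\hat\beta_k=\frac{g^TB_k^{-1}g}{|y^TB_k^{-1}g|}=\frac{g^Tz}{y^Tz}=\frac t{1-\lambda}.$$

Consequently

$$-\lambda B_k^{-1}g+(1-\lambda)\hat\beta_kd_{k-1}=\frac{-z+ts'}{\alpha_{k-1}}=d_k.$$

Thus $-\hat d_k$ lies on the segment in (2.2), and

$$\hat g_k+\hat d_k=(1-\lambda)(\hat g_k+\hat\beta_k\hat d^c_{k-1}).$$

By (4.3) and (4.8), $\|\hat d_k\|^2=\sigma_kr^2/\alpha_k=-g_k^Td_k$, that is, $\langle\hat d_k,\hat g_k+\hat d_k\rangle=0$. So $\hat d_k$ is orthogonal to the segment, which proves (2.2).

Since $\|\hat d_k\|^2=-g_k^Td_k$ for all $k\ge0$, condition (2.3) follows from (4.3). Condition (2.4) follows from (4.4) with index $k+1$. □

**Theorem 7.** *There is a constant $K$, depending only on $\mu$, with the following property. Let $1/l_k$, $u_k$, $M_k$ be positive and nondecreasing, with $u_0\ge Kl_0$ and $M_0\ge Kl_0$. Each statement below holds for some function (4.1) and some run which has this envelope, has bounded iterates, uses $\bar\alpha=\infty$, and does not restart after $k=0$.*

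*i) If $\sum w_k<\infty$, then $\inf_k\|g_k\|>0$.*

*ii) For a prescribed $N$,*

$$\min_{k\le N}\|g_k\|^2\ge\frac{f_0-\inf f}{3+KW_N}.\tag{4.9}$$

*iii) Let the envelope be (3.4) with $\nu<1$, and let $\theta\in[1/2,1)$ be prescribed. Then $f$ has exponent $\theta$ everywhere and $f_\infty=0$. For some $c_2,c_3>0$ and all $k\ge1$,*

$$f_k\ge c_2\exp(-c_3k^{1-\nu})\quad\text{if }\theta=\tfrac12,\qquad f_k\ge c_2k^{-\rho}\quad\text{if }\theta>\tfrac12.$$

*If (3.6) fails, then $\{x_k\}$ does not converge.*

*Proof.* With $C$ from Lemma 6, put $K=8C^3/\sigma$ and

$$\omega_k=Cl_k,\qquad\alpha_0=Cl_0/\sigma,\qquad\alpha_k=M_k\ \ (k\ge1),\qquad\sigma_k=\omega_k/\alpha_k.$$

Then $\alpha_0\le M_0$, $\{\alpha_k\}$ is nondecreasing, and $\sigma_k\le\sigma_0=\sigma$. Define

$$\bar r_k=C\varepsilon_k\sqrt{2l_k/u_k}\le\varepsilon_k/2.$$

Start with $r_0=3\bar r_0$. Take a step of type (I) if $r_k>2\bar r_k$, and of type (II) otherwise. The latter is allowed because then $r_k\le\varepsilon_k$. Unless stated otherwise, $\zeta_k=0$.

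The sequence $\{\bar r_k\}$ is nonincreasing, so by induction $r_k\ge\bar r_k$ for all $k$. By (4.2),

$$l_kI\preceq B_k\preceq(2C^2l_k+u_k/2)I\preceq u_kI.$$

The run therefore has the required envelope.

Step $0$ is of type (I). At a step of type (II), $v_k\le4\sigma_k\bar r_k^2/\varepsilon_k=8C^3w_k\varepsilon_k$. Hence, for all $k$,

$$0\le\tau_k-\tau_{k+1}\le\min\{\sigma\tau_k,\ Kw_k\phi'(\tau_k)\}.\tag{4.10}$$

i) Take $q=2$ and $\tau_0=1$. By (4.10) and the inequality $1-t\ge\exp(-2t)$ on $[0,1/2]$,

$$\|g_k\|\ge\tau_k\ge\exp(-2KW_k).\tag{4.11}$$

The right-hand side is bounded away from zero.

ii) Take $q=2$ and $\tau_0=1+KW_N$. By (4.10), $\tau_k\ge1$ and hence $\|g_k\|\ge1$ for $k\le N$. Since $r_0\le3/2$, we have $f_0\le r_0^2/2+\tau_0\le3+KW_N$.

iii) Take $q=1/(1-\theta)$ and $\tau_0=1$. The stationary points are $(0,0,\zeta)$. Near them,

$$f^\theta\le\|\xi\|^{2\theta}+|\tau|^{q\theta}\le\|\xi\|+|\tau|^{q-1}\le(q+1)\|\nabla f\|.$$

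At other points the Łojasiewicz inequality is trivial. Theorem 4 i) and monotonicity give $r_k,\tau_k\to0$, so $f_\infty=0$.

For $\theta=1/2$ the lower bound follows from (4.11) and $f_k\ge\tau_k^2/2$, and (3.6) always holds. Let $\theta>1/2$. By (4.10) and $\tau_{k+1}\ge\tau_k/2$,

$$\tau_{k+1}^{2-q}-\tau_k^{2-q}\le(q-2)\tau_{k+1}^{1-q}v_k\le2^{q-1}Kw_k.$$

Thus $\tau_k$ is at least a positive multiple of $k^{-(1-\nu)/(q-2)}$. Since $q/(q-2)=1/(2\theta-1)$, we get $f_k\ge\phi(\tau_k)\ge c_2k^{-\rho}$. Using also $q-1=q\theta$ and $2\rho\theta=\rho+1-\nu$, we find $c_4>0$ such that

$$r_k\ge\bar r_k\ge c_4k^{-\rho\theta-(a+b)/2}=c_4k^{-(\rho+1-a-c)/2}.$$

If (3.6) fails, then $\rho\le1+a+c$ and $\sum r_k=\infty$. The sequences $\{r_k\}$ and $\{\tau_k\}$ do not depend on $\{\zeta_k\}$, so we may take $\zeta_{k+1}=\zeta_k\pm r_k$. Choose the plus sign until $\zeta_k>1$, then the minus sign until $\zeta_k<0$, and so on. The iterates are bounded and do not converge. □

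By (3.3) and (4.9), for $L=6$, $\bar\alpha=\infty$ and the envelopes of Theorem 7, the worst case of $\min_{k\le N}\|g_k\|^2/(f_0-\inf f)$ has exact order $1/(1+W_N)$. The constants depend only on $\mu$ and $\eta$.

Other values of $L$ are obtained by multiplying $f$ and all $B_k$ by one constant, which leaves the iterates unchanged. The change of variables $x\mapsto D_0x$ gives examples with $D_0=I$, as in [16], and alters $L$ and the envelope only by factors independent of $k$. In i) the variable $\zeta$ can be dropped, so failure occurs for a coercive function on $\mathbb R^3$ with a single stationary point.

If every iteration is a restart, then (2.5) gives $\delta_k\ge l_k\|g_k\|^2/(\Lambda u_k)$, and $\sum l_k/u_k=\infty$ suffices. Take $u_k$, $M_k$ constant and $l_k=l_0(k+1)^{-a}$ with $1/2<a\le1$. The scaled gradient method then has $\liminf\|g_k\|=0$, whereas by Theorem 7 i) the conjugate gradient method can fail.

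## 5 Algorithms with BFGS Scaling Matrices

In the algorithms CG–LBFGS–1 and CG–LBFGS–2 of [16], the matrix $B_k$ is obtained from $\gamma I$ by at most $m$ updates

$$B\ \mapsto\ B-\frac{Bs_is_i^TB}{s_i^TBs_i}+\frac{y_iy_i^T}{s_i^Ty_i},\qquad i<k.\tag{5.1}$$

Here $\gamma=1$, or $\gamma=y_i^Ty_i/s_i^Ty_i$ for some $i<k$ as in [16, (4.17)]. We read their quasi-Newton iterations, and the resetting of $\hat\beta_k$ after each change of the matrix, as restarts in the sense of Step 3.

Fix $\epsilon>0$ and $\bar\alpha<\infty$, and put $T_k=\log(k+3)$. We add two safeguards.

**S1** A pair $(s_i,y_i)$ is used in (5.1) or in $\gamma$ only if $s_i^Ty_i\ge\epsilon\|s_i\|^2/T_i$.

**S2** The step-size satisfies (2.3) and $\alpha_k\le\bar\alpha T_k$. It also satisfies (2.4) unless $\alpha_k=\bar\alpha T_k$.

Rule S1 is a cautious update in the sense of Li and Fukushima [12]. Mannel [13] uses a related rule to globalize the limited memory BFGS method itself.

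A step satisfying S2 always exists. Indeed, if (2.3) fails at $\bar\alpha T_k$, then the function $\alpha\mapsto f(x_k+\alpha d_k)+\mu\alpha p_k$ attains its minimum over $[0,\bar\alpha T_k]$ at an interior point. That point satisfies (2.3) and (2.4).

**Theorem 8.** *Suppose that $\nabla f$ is locally Lipschitz and that $\mathcal L=\{x:f(x)\le f_0\}$ is bounded. Consider a run with the matrices (5.1), the safeguards S1–S2 and any pattern of restarts. Then:*

*i) $\sum\|g_k\|^2/T_k^{4m+4}<\infty$, and so $\min_{k\le N}\|g_k\|^2=O(T_N^{4m+4}/N)$.*

*ii) If $f$ is real analytic or semialgebraic, then $\{x_k\}$ converges to a stationary point.*

*iii) Suppose that $f\in C^2$, that $\mathcal L$ is convex, that $\nabla^2f\succeq\kappa I$ on $\mathcal L$ for some $\kappa>0$, and that the gaps between restarts are bounded. Then, for all large $k$, neither safeguard changes the choice of pair or step, and $\{x_k\}$ converges R-linearly to the minimizer.*

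*Proof.* The iterates lie in the compact set $\mathcal L$. Hence Assumption 1 holds, and $\{f_k\}$ and $\{g_k\}$ are bounded.

For a pair with $i<k$ admitted by S1, each of

$$\frac{\|y_i\|^2}{s_i^Ty_i},\qquad\frac{\|s_i\|\|y_i\|}{s_i^Ty_i},\qquad\frac{\|s_i\|^2}{s_i^Ty_i}\tag{5.2}$$

is at most $R_k=\max\{1,L^2/\epsilon,1/\epsilon\}\,T_k$. In particular $\gamma\le R_k$ and $1/\gamma\le R_k$.

An update (5.1) increases $\|B\|$ by at most $R_k$. Its inverse form is

$$B^{-1}\mapsto V^TB^{-1}V+\frac{s_is_i^T}{s_i^Ty_i},\qquad V=I-\frac{y_is_i^T}{s_i^Ty_i},$$

so the new inverse has norm at most $(1+R_k)^2\|B^{-1}\|+R_k$. The run therefore has an envelope in which $1/l_k$, $u_k$, $M_k$ are constant multiples of $T_k^{2m+1}$, $T_k$, $T_k$. Statement i) follows from (3.1) with $\Gamma=\sup\|g_k\|$.

For ii), choose a common exponent $\theta\in[1/2,1)$ on $\mathcal L$. The run has envelopes (3.4) with arbitrarily small $a,b,c>0$. Hence (3.6) can be satisfied, and Theorem 5 applies.

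In case iii), $s_i^Ty_i\ge\kappa\|s_i\|^2$ for all $i$. So S1 admits all pairs with large index, and the quantities (5.2) are bounded. We may thus take $l_k=l$ and $u_k=u$ constant.

Any $\alpha$ satisfying (2.3) has $x_k+\alpha d_k\in\mathcal L$. Strong convexity then gives

$$\alpha\le\frac{2|g_k^Td_k|}{\kappa\|d_k\|^2}\le\frac{2u}\kappa\,\frac{|g_k^Td_k|}{p_k}.$$

The last ratio equals $1$ unless (2.2) is used and gives $\hat d_k=\hat\beta_k\hat d^c_{k-1}$. In that case (2.8) bounds it by $\|\hat g_k\|/\|\hat d_k\|\le\Lambda\alpha_{k-1}/l$. By induction from the most recent restart, all steps satisfying (2.3) are bounded by one constant. The cap $\bar\alpha T_k$ eventually exceeds this constant.

The only stationary point in $\mathcal L$ is the minimizer, and the Hessian there is positive definite. So Theorem 5 applies with $a=b=c=0$ and $\theta=1/2$. It shows that $f_k-f_\infty$ decays geometrically. By (2.5), so does $\|s_k\|$. □

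## 6 Conclusions and Future Work

For the preconditioned Polak–Ribière method of shortest residuals with the step rules of [16], the worst-case behaviour is governed by the weights $l_k^2/(u_kM_k)$. The convergence theorem of [16] follows from the case of constant weights. The two ends of the spectrum play different roles: with bounded steps and the other end fixed, the largest eigenvalue may grow like $k$, while the smallest may not decay like $k^{-a}$ for any $a>1/2$.

The examples of Section 4 use specially chosen matrices and steps that overshoot. We have not determined the exact condition under a two-sided curvature rule, for which the unpreconditioned method needs no bound on the step-sizes [5]. Theorem 8 makes no claim about nonconvex problems when the safeguards are removed.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16 (2005) 531–547.

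[2] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009) 5–16.

[3] J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* 17 (2007) 1205–1223.

[4] R. Chan-Renous-Legoubin and C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.* 10 (2022) 100044.

[5] Y. Dai and Y. Yuan, Global convergence of the method of shortest residuals, *Numer. Math.* 83 (1999) 581–598.

[6] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.

[7] P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, *J. Optim. Theory Appl.* 165 (2015) 874–900.

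[8] J.Ch. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992) 21–42.

[9] L. Grippo and S. Lucidi, A globally convergent version of the Polak–Ribière conjugate gradient method, *Math. Program.* 78 (1997) 375–391.

[10] G. Leconte and D. Orban, Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization, arXiv:2312.15151.

[11] C. Lemaréchal, An extension of Davidon methods to nondifferentiable problems, *Math. Program. Study* 3 (1975) 95–109.

[12] D.-H. Li and M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 11 (2001) 1054–1064.

[13] F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805.

[14] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Math. Program.* 29 (1984) 297–303.

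[15] R. Pytlak, On the convergence of conjugate gradient algorithms, *IMA J. Numer. Anal.* 14 (1994) 443–460.

[16] R. Pytlak and T. Tarnawski, Preconditioned conjugate gradient algorithms for nonconvex problems, *Pac. J. Optim.* 2 (2006) 81–104.

[17] Ph.L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, *IMA J. Numer. Anal.* 8 (1988) 231–252.

[18] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Program. Study* 3 (1975) 145–173.

[19] A.V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.* 29 (2007) 1267–1280.
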